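# A proof of Daganzo's vehicle routing formula, with a new constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\ldots,X_n$ be independent customers drawn from a compactly supported distribution on $\mathbb R^2$ whose absolutely continuous part has density $f$. Let $VRP_k$ be the least total length of routes that serve them from a depot at the origin, with at most $k$ customers per route. For uniform customers in a region of area 1, Daganzo (1984) proposed the approximation $VRP_k\approx\frac2k\sum\|X_i\|+0.57\sqrt n$. We prove that if $k\to\infty$ and $k=o(\sqrt n)$, then almost surely
$$VRP_k=\frac2k\sum_{i=1}^n\|X_i\|+\gamma\sqrt n\int\sqrt f+o(\sqrt n)$$
for a universal constant $\gamma$. We characterize $\gamma$ by a variational formula and show that $0.229<\gamma<0.563$.

## 1 Introduction

Throughout, $X_1,X_2,\ldots$ are independent points with a compactly supported law $\mu$ on $\mathbb R^2$, and $f$ is the density of the absolutely continuous part of $\mu$. The probabilistic study of routing starts from a theorem of Beardwood, Halton and Hammersley [2]; see also [16].

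**Theorem 1.** There is a universal constant $\beta_2$ such that, with probability one,
$$\lim_{n\to\infty}\frac{TSP(X_1,\ldots,X_n)}{\sqrt n}=\beta_2\int\sqrt f .$$

The bounds in [2] are $0.625\le\beta_2\le0.92117$, the upper one coming from a tour that sweeps narrow strips. Following Steinerberger [17], Yu and Carlsson [19] permuted consecutive points of a strip and brought the upper bound below $0.904$. They also proposed lower bounds from cells along whose boundaries travel is free. Further improvements are due to Gaudio and Guan [7] and to Dong and Cao [5], who obtained $0.6421\le\beta_2\le0.8810$.

In distribution problems the salesman is replaced by a fleet. For a finite set $A$ of customers, possibly with repeated locations, let $VRP_k(A)$ be the least total length of closed routes through the origin that serve $A$, with at most $k$ customers per route. Define the *local cost*
$$Loc_k(A)=VRP_k(A)-\frac2k\sum_{p\in A}\|p\| .$$
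The basic estimate goes back to Haimovich and Rinnooy Kan [8]. We use the form of the upper bound given by Altinkemer and Gavish [1].

**Theorem 2.** For every $A$ and $k$, we have $0\le Loc_k(A)\le TSP(A\cup\{0\})$.

Daganzo [4] applied the strip construction to slender zones that point toward the depot. For uniform customers in a region of area 1, with $k$ large and $n\gg k^2$, he arrived at
$$Loc_k\approx0.57\sqrt n .$$
This formula is a standard tool in logistics, but it estimates the cost of one heuristic and does not identify the optimum.

For fixed $k$ and uniform customers in the unit disc, Rhee [15] proved that $Loc_k/\sqrt n$ converges in probability to a constant $\xi_k$. For arbitrary $k$, Bompadre et al. [3], Mathieu and Zhou [10] and Nie and Zhou [12] proved lower bounds that yield approximation ratios of $1.995$, $1.915$ and $1.55$ on uniform instances. Mathieu and Zhou also showed, for $k=\sqrt n$ and a distant depot, that serving customers on the way to a zone beats the upper bound in Theorem 2. None of these results gives a limit for $Loc_k/\sqrt n$ in Daganzo's range.

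We prove that the limit exists. If
$$k=k_n\to\infty\qquad\text{and}\qquad k_n/\sqrt n\to0,\tag{1}$$
then $Loc_k(X_1,\ldots,X_n)/\sqrt n\to\gamma\int\sqrt f$ almost surely (Theorem 5). The constant $\gamma$ depends neither on $\mu$ nor on the sequence $k_n$, and
$$0.229<\gamma<0.563 .$$
So Daganzo's formula has the right form, while the true coefficient is smaller than both $0.57$ and $\beta_2$.

The proof develops the two devices of [19]. The local cost turns out to be a sum of *tilted* edge lengths, which discount outward motion while a vehicle is nearly full. With these tilts and a price on each tilt, the free-boundary cell bound becomes exact. The strip integral then bounds its value from above.

## 2 Approaches for the local cost

### 2.1 Prior work and preliminaries

We assume (1) from now on. By Few [6], any $m\ge1$ points in a square of side $s$ have a tour of length at most $5s\sqrt m$. They therefore lie on a closed path of length at most $6s\sqrt m$ that starts on the boundary of the square.

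**Lemma 1.** Consider a route with exactly $k$ stops $p_1,\ldots,p_k$. Put $p_0=p_{k+1}=0$ and $a_i=1-2i/k$. Then
$$\sum_{i=0}^k\|p_{i+1}-p_i\|-\frac2k\sum_{i=1}^k\|p_i\|=\sum_{i=0}^k\Big[\|p_{i+1}-p_i\|-a_i\big(\|p_{i+1}\|-\|p_i\|\big)\Big].\tag{2}$$

**Proof.** Sum by parts and use $a_{i-1}-a_i=2/k$. ∎

We call $a_i$ the *tilt* of edge $i$ and the corresponding bracket its *excess*. The excess is at least $1-|a_i|$ times the length of the edge, and it is additive when the edge is subdivided. The two edges at the depot have excess zero.

Far from the depot, $\|p\|$ is almost a linear function of $p$. This suggests the edge cost
$$c_a(v)=\|v\|-av_1,\qquad a\in[0,1],\quad v=(v_1,v_2).$$
It satisfies the triangle inequality, and $(1-a)\|v\|\le c_a(v)\le2\|v\|$. The cost of a closed path equals its length. A negative tilt becomes positive when the direction of travel is reversed.

### 2.2 The cell problem

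**Definition 1.** Let $Q$ be an axis-parallel square. A *marked path* is a directed polygonal path in $Q$ with both endpoints on $\partial Q$, together with a mark $a\in[0,1]$. Its cost is the sum of $c_a$ over its edges. A *cover* of a finite set $P\subset Q$ is a finite family of marked paths, with each $p\in P$ assigned to one path through $p$. We write $a(p)$ for the mark of that path.

Along a full route, the numbers $|a_i|$ are evenly spread over $[0,1]$. We impose this with a Lagrange multiplier. A *price* is a continuous function $u:[0,1]\to\mathbb R$ with $\int_0^1u=0$. Set
$$B_u(P,Q)=\inf_{\text{covers of }P}\Big\{\text{cost}-\sum_{p\in P}u(a(p))\Big\}.$$

If $Q$ has side $R$, adding or deleting a point changes $B_u$ by at most $R+\|u\|_\infty$. Moving a point by $\delta$ changes it by at most $2\delta$. In particular, $B_u$ is measurable and nearly optimal covers can be chosen measurably.

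Let $\mathcal P$ be a Poisson process of intensity 1 and let $Q_R=[0,R]^2$. Our constant is
$$\gamma=\sup_{u,\;R>0}b(u,R),\qquad b(u,R)=\frac{\mathbb E\,B_u(\mathcal P\cap Q_R,Q_R)}{R^2}.\tag{3}$$
Free boundaries are classical for the ordinary TSP; see Redmond and Yukich [14].

### 2.3 Reduction to a Poisson process

**Lemma 2.** For $0<\epsilon<1$ there are finitely many disjoint closed squares $\Lambda_i$ avoiding the origin, unit vectors $e_i$ parallel to a side of $\Lambda_i$, and numbers $f_i>0$, such that:

1. $\big\|z/\|z\|-e_i\big\|\le\epsilon$ for all $z\in\Lambda_i$.
2. The total variation of $\mu-f_i\,dz$ on $\Lambda_i$ is at most $\epsilon f_i|\Lambda_i|$.
3. The integral of $\sqrt f$ outside $\bigcup\Lambda_i$ is at most $\epsilon$.

Moreover, $\sum_i\sqrt{f_i}\,|\Lambda_i|\to\int\sqrt f$ as $\epsilon\to0$.

**Proof.** For almost every $z$ with $f(z)>0$, all sufficiently small squares centered at $z$ with a side parallel to $z$ satisfy 1 and 2, with $f_i=f(z)$. This is Lebesgue's differentiation theorem. Vitali's covering theorem gives a finite disjoint family that also satisfies 3. The last claim follows from $|\sqrt f-\sqrt{f_i}|\le|f-f_i|/\sqrt{f_i}$. ∎

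When working in one square $\Lambda=\Lambda_i$, we rotate $e_i$ to the first axis and dilate the plane by $\sqrt{nf_i}$. We call these *local units*. The square then has side $L=\sqrt{nf_i|\Lambda_i|}$, so $k=o(L)$. A length $L^2$ in local units equals $\sqrt{nf_i}\,|\Lambda_i|$ in the original units. Property 1 gives
$$\big|\,\|z'\|-\|z\|-(z'-z)_1\big|\le\epsilon\|z'-z\|,\qquad z,z'\in\Lambda.\tag{4}$$

An event holds *with high probability* if it fails with probability $O(n^{-2})$. A random quantity is $o(L^2)$ if, for each $\delta>0$, its absolute value is at most $\delta L^2$ with high probability. A sum of $O(n)$ independent variables with bounded fourth moments differs from its mean by $o(L^2)$. By the Borel–Cantelli lemma, it suffices to prove our bounds with high probability.

The first $\mathrm{Poisson}(n)$ customers form a Poisson process of intensity $n\mu$. Two Poisson processes can be coupled to share the points of their common intensity. By property 2, we can therefore couple the customers in $\Lambda$ with $\mathcal P\cap\Lambda$ so that, with high probability, the two sets differ in at most $2\epsilon L^2$ points.

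## 3 Derivation of the limit

### 3.1 The lower bound

**Theorem 3.** Under (1), for every price $u$ and every $R>0$, almost surely
$$\liminf_{n\to\infty}\frac{Loc_k(X_1,\ldots,X_n)}{\sqrt n}\ge b(u,R)\int\sqrt f .$$

**Proof.** Since $|b(u,R)-b(u',R)|\le\|u-u'\|_\infty$, we may assume that $u$ is Lipschitz. Take an optimal solution. Pad each route to exactly $k$ stops by adding *dummy* stops at its farthest customer. By Lemma 1, Theorem 2 and Few's bound,
$$\sum_{\text{edges}}\text{excess}+\frac2k\sum_{\text{dummies }p}\|p\|=Loc_k\le C_0\sqrt n,\tag{5}$$
where $C_0$ depends only on the support of $\mu$. Label the $i$th stop of each route by $\alpha=|a_i|$. Fix $\epsilon$ and a square $\Lambda$ from Lemma 2.

*Step 1: the prices cancel.* Let $\psi:\mathbb R^2\to[0,1]$ be Lipschitz, zero outside $\Lambda$, and equal to 1 on all but a fraction $\epsilon$ of $\Lambda$. We claim that
$$\sum_{\text{stops }p}\psi(p)\,u(\alpha(p))=o(n).\tag{6}$$
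Only routes with a stop in $\Lambda$ contribute. As $\Lambda$ has positive distance from the depot, (5) shows that these routes contain $O(k\sqrt n)=o(n)$ dummies. There are therefore at most $(1+o(1))n/k$ such routes.

Fix $\delta>0$, and call the stops with $\alpha\le1-\delta$ the *core* of a route. They are consecutive, and at most $\delta k+1$ stops lie outside the core. An edge within the core has excess at least $\delta$ times its length. Hence at most $C_0\sqrt n/\delta^2=o(n/k)$ routes have a core of diameter greater than $\delta$.

On any other route, $\psi$ varies by $O(\delta)$ over the core, while $\sum_{i\le k}u(|a_i|)=o(k)$. Such a route contributes $O(\delta k)+o(k)$ to (6). Since $\delta$ is arbitrary, the claim follows.

*Step 2: the routes give covers.* Pass to local units. From here on, implied constants depend only on $u$ and $R$. Pack $\lfloor L/R\rfloor^2$ cells of side $R$ into $\Lambda$. Let $A$ be the set of customers that belong to $\mathcal P$ and lie in these cells. Only $O(\epsilon L^2)$ stops in $\Lambda$, and only $O(\epsilon L^2)$ points of $\mathcal P\cap\Lambda$, are outside $A$. Thus (6) gives
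$$\sum_{p\in A}u(\alpha(p))=O(\epsilon L^2).\tag{7}$$

Consider a cell $Q$ containing $N$ points of $\mathcal P$. Cut the routes at $\partial Q$ and at every stop outside $A$. Keep the pieces that serve a point of $A\cap Q$, and let $E(Q)$ be their total excess. These pieces consist of at most $2N$ segments, of total length at most $3RN$.

On each piece choose one stop, with index $i$. All tilts on the piece are within $2N/k$ of $a_i$, and all its labels are within $2N/k$ of $|a_i|$. Give the piece the mark $|a_i|$, reversing it if $a_i<0$. Extend each endpoint inside $Q$ to $\partial Q$, at a cost of at most $R$. This yields a cover of $A\cap Q$. By (4),
$$B_u(\mathcal P\cap Q,Q)\le E(Q)-\sum_{p\in A\cap Q}u(\alpha(p))+O\big(\epsilon N+N^2/k+N'\big),$$
where $N'$ counts the stops and Poisson points in the interior of $Q$ that are not in $A$.

Sum over the cells. The left sides are independent with mean $b(u,R)R^2$. Also $\sum N^2=O(L^2)$ and $\sum N'=O(\epsilon L^2)$. Together with (7), this gives
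$$\sum_QE(Q)\ge\big(b(u,R)-O(\epsilon)\big)L^2$$
with high probability. Every term of (5) is nonnegative, so we may add these bounds over the squares $\Lambda_i$. Letting $\epsilon\to0$ completes the proof. ∎

Comparing Theorem 3 with Theorems 1 and 2 shows that $\gamma\le\beta_2<1$.

### 3.2 Selection of tiles

For the ordinary TSP, solutions in adjacent cells can be joined at a cost proportional to the perimeter. That argument fails here. A cell of side $R$ may be crossed by order $R$ paths, each of which must be continued in the same direction by a path of almost the same mark. Joining them carelessly costs order $R^2$. We therefore look for cells through which each mark flows at a nearly constant, nonrandom rate.

Fix an integer $J\ge2$. A *$J$-cover* is a cover whose marks lie in $\{0,1/J,\ldots,(J-1)/J\}$. Its length is at most $J$ times its cost. Let $\Gamma_j$ be the family of its paths with mark $j/J$. The points assigned to $\Gamma_j$ form *class $j$*, and $N_j$ is their number.

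**Lemma 3.** For $R>0$ and $0<\eta<1/J$, there is a random $J$-cover of $\mathcal P\cap Q_R$ with
$$\mathbb E\,\text{cost}\le(\gamma+10/\sqrt J)R^2,\qquad \mathbb EN_j\le(1/J+\eta)R^2\quad\text{for all }j.$$

**Proof.** Consider the pairs $(c,\nu)$ for which some random cover satisfies $c\ge R^{-2}\mathbb E\,\text{cost}$ and $\nu=R^{-2}\mathbb E\sum_p\delta_{a(p)}$. They form a convex set $\mathcal K$. We claim that $(\gamma,\mathrm{Unif}[0,1])$ lies in its weak closure.

Otherwise, the Hahn–Banach theorem gives a number $t$ and a continuous function $\varphi$ with
$$\inf_{\mathcal K}\Big(tc-\int\varphi\,d\nu\Big)>t\gamma-\int_0^1\varphi .$$
Here $t\ge0$, because $c$ is unbounded above on $\mathcal K$. Since $c\ge0$ on $\mathcal K$, we may increase $t$ slightly and assume $t>0$. The price $u=(\varphi-\int\varphi)/t$ then has $b(u,R)>\gamma$, contrary to (3).

Hence some random cover has expected cost at most $(\gamma+\eta)R^2$, and in expectation at most $(1/J+\eta)R^2$ points with mark in each interval $[(j-1)/J,j/J]$. Reverse every path whose horizontal displacement is negative. Then round every mark up to a positive multiple of $1/J$. Neither operation increases the cost.

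Finally, delete the paths of mark 1 and cover their points by one closed path of mark 0. Its expected cost is at most $6R^2\sqrt{2/J}$. ∎

The *imbalance* of a family $\Gamma$ of paths in $Q$, relative to a vector $w\in\mathbb R^2$, is
$$W(\Gamma,w)=\sup_{\varphi\ 1\text{-Lipschitz}}\Big|\sum_{\text{paths of }\Gamma}\big(\varphi(\text{end})-\varphi(\text{start})\big)-\int_Qw\cdot\nabla\varphi\Big| .$$
A *type* is a list $t=(\theta_j,w_j)_{0\le j<J}$ of target densities $\theta_j\ge0$ and target flows $w_j\in\mathbb R^2$. Put $K=J^3$. For a set $P$ in a square of side $r$, define
$$\Phi_r(P;t)=\inf_{J\text{-covers of }P}\Big\{\text{cost}+2\sum_jW(\Gamma_j,w_j)+K\sum_j|N_j-\theta_jr^2|\Big\},\tag{8}$$
and let $\bar\Phi_r(t)=\mathbb E\,\Phi_r(\mathcal P\cap Q_r;t)$.

**Lemma 4.** There are $r\ge J^2$ and types $t^1,\ldots,t^m$ such that
$$\frac1m\sum_{\sigma=1}^m\bar\Phi_r(t^\sigma)\le\Big(\gamma+\frac{11}{\sqrt J}\Big)r^2,\qquad\Big|\frac1m\sum_{\sigma=1}^m\theta_j^\sigma-\frac1J\Big|\le\frac1K\quad\text{for all }j.$$

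**Proof.** Let $\eta$ be small. Implied constants in this proof depend only on $J$. Put $M=\lceil\eta^{-2}\rceil$ and $r_\ell=r_0M^\ell$ for $0\le\ell\le T$. The numbers $T$ and $r_0\ge\max(J^2,1/\eta)$ will be chosen in terms of $\eta$ and $J$. Take the cover of Lemma 3 with $R=r_T/\eta$.

Independently of the points and the cover, place an axis-parallel square $Q^T$ of side $r_T$ uniformly inside $Q_R$. Given $Q^\ell$, let $Q^{\ell-1}$ be a uniformly chosen one of its $M^2$ equal subsquares. The lower left corner of each $Q^\ell$ has density at most $(1+O(\eta))R^{-2}$. Writing $r=r_\ell$, the restriction of the cover to $Q^\ell$ therefore satisfies
$$\begin{aligned}\mathbb E\,\text{cost}&\le(\gamma+10/\sqrt J+O(\eta))r^2,&\mathbb E\,\text{length}&=O(r^2),\\ \mathbb EN_j&=(1/J+O(\eta))r^2,&\mathbb E\,\#\text{paths}&=O(r).\end{aligned}\tag{9}$$
The lower bound on $\mathbb EN_j$ follows from the upper bounds and $\sum_j\mathbb EN_j=r^2$. The last estimate holds because a segment of length $l$ meets $\partial Q^\ell$ with probability $O(lr/R^2)$.

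*Step 1: a scale at which the flow is nearly constant.* We use an energy increment argument. Let $w^\ell_j$ be the total displacement of $\Gamma_j$ inside $Q^\ell$, divided by $r_\ell^2$, and let $w^\ell=(w_j^\ell)_j\in\mathbb R^{2J}$. Then $w^T,w^{T-1},\ldots,w^0$ is a martingale, and $\mathbb E\|w^\ell\|=O(1)$.

Put $F(x)=\sqrt{1+\|x\|^2}$ and
$$D(y,x)=F(y)-F(x)-\nabla F(x)\cdot(y-x)\ge0 .$$
By strict convexity and compactness, there is $c>0$ such that $D(y,x)\ge c\eta$ whenever $\|x\|\le\eta^{-2}$ and $\|y-x\|=\eta$. By convexity along rays, $D(y,x)\ge c(\|y-x\|-\eta)$ for these $x$ and all $y$.

The sum $\sum_{\ell=1}^T\mathbb ED(w^{\ell-1},w^\ell)$ telescopes and is at most $\mathbb EF(w^0)=O(1)$. Taking $T\ge1/(c\eta)$, we find a nonrandom $\ell\ge1$ with
$$\mathbb E\big[\|w^{\ell-1}-w^\ell\|\,\mathbf 1\{\|w^\ell\|\le\eta^{-2}\}\big]=O(\eta).\tag{10}$$
Fix this $\ell$, write $Q=Q^\ell$ and $r=r_\ell$, and restrict the cover to $Q$.

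*Step 2: the imbalance is small.* Extend a 1-Lipschitz function $\varphi$ to the plane, and let $\tilde\varphi$ be its mollification at radius $\eta r$. Then $|\varphi-\tilde\varphi|\le\eta r$, $\|\nabla\tilde\varphi\|\le1$, and $\nabla\tilde\varphi$ is $O(1/(\eta r))$-Lipschitz.

Replacing $\varphi$ by $\tilde\varphi$ changes the sum in $W(\Gamma_j,w_j^\ell)$ by at most $2\eta r\cdot\#\text{paths}$. By the divergence theorem, it changes the integral by at most $4\eta r^2\|w^\ell_j\|\le4\eta\cdot\text{length}$.

The sum for $\tilde\varphi$ is the line integral of $\nabla\tilde\varphi$ along $\Gamma_j$. On each of the $M^2$ subsquares, $\nabla\tilde\varphi$ is within $O(\eta)$ of a constant vector of norm at most 1. Consequently
$$W(\Gamma_j,w^\ell_j)\le r^2\,\mathbb E\big[\|w_j^{\ell-1}-w_j^\ell\|\ \big|\ \text{cover},Q\big]+O(\eta)\big(\text{length}+r\cdot\#\text{paths}\big).$$
By (9) and (10), the event $\|w^\ell\|\le\eta^{-2}$ contributes $O(\eta r^2)$ to the expected imbalance. On this event we use $w^\ell$ as the target flow.

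The opposite event has probability $O(\eta^2)$. There we replace each $\Gamma_j$ by one closed path through the points of class $j$, and use target flow zero. The imbalance is then zero. The cost is at most $6r\sqrt{JN}$, where $N=\sum_jN_j$. By Cauchy–Schwarz, this adds $O(\eta r^2)$ to the expected cost.

In both cases take $\theta_j=\min(N_j/r^2,2)$. Round the resulting type to a finite $\eta$-net $\mathcal T$ that depends only on $\eta$ and $J$. Since $\mathbb E(N-2r^2)_+\le r$, we obtain a random type $t\in\mathcal T$ with
$$\mathbb E\,\Phi_r(\mathcal P\cap Q;t)\le(\gamma+10/\sqrt J+O(\eta))r^2,\qquad\mathbb E\theta_j=1/J+O(\eta).\tag{11}$$

*Step 3: the type can be chosen before the points.* Fix $\tau\in\mathcal T$. A new point $z$ can be served by an out-and-back detour, which leaves all imbalances unchanged. A point can be deleted without changing the paths. Hence
$$|\Phi_r(P\cup\{z\};\tau)-\Phi_r(P;\tau)|\le2\,\mathrm{dist}(z,P\cup\partial Q)+K .$$
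The Poincaré inequality [9, Theorem 18.7] bounds the variance of a Poisson functional by the integral over $z$ of the mean square of this difference. Since $Q$ is independent of $\mathcal P$, the variable $\Phi_r(\mathcal P\cap Q;\tau)$ has mean $\bar\Phi_r(\tau)$ and variance $O(r^2)$. Thus
$$\mathbb E\,\bar\Phi_r(t)\le\mathbb E\,\Phi_r(\mathcal P\cap Q;t)+O(r\cdot\#\mathcal T).$$
For $r_0\ge\#\mathcal T/\eta$, the last term is $O(\eta r^2)$. Now use (11), take $\eta$ small, and approximate the law of $t$ by the uniform law on a finite list. ∎

### 3.3 Assembly of routes

**Theorem 4.** Under (1), almost surely
$$\limsup_{n\to\infty}\frac{Loc_k(X_1,\ldots,X_n)}{\sqrt n}\le\gamma\int\sqrt f .$$

**Proof.** Fix $J$ and the types of Lemma 4. Let $H=\max_{j,\sigma}\|w_j^\sigma\|$, and choose a positive integer $g\ge HJ^2$. Apply Lemma 2 with $\epsilon=1/K$, and work in one square $\Lambda$ in local units. The letter $C$ denotes absolute constants.

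*Step 1: laying the tiles.* Let $\lambda$ be a multiple of $2mgr$ with $\lambda\sim k^{3/4}$. Let $\Lambda'\subset\Lambda$ be a square made of $\lfloor L/\lambda\rfloor^2$ *boxes* of side $\lambda$. Divide $\Lambda'$ into *tiles* of side $r$, and group the rows of tiles into bands of $g$ rows.

Give the bands the types $t^1,\ldots,t^m$ in cyclic order. In every second column, change the sign of the vertical component of each $w_j$. By reflection symmetry, this does not change $\bar\Phi_r$. The arrangement is a laminate, as in the theory of composites [11].

With high probability, the tiles have $J$-covers whose objectives in (8) total at most
$$(\gamma+12/\sqrt J)L^2\le10L^2.\tag{12}$$

*Step 2: joining paths of the same class.* On $\Lambda'$ we use the free-boundary distance from [19],
$$d_0(x,y)=\min\{\|x-y\|,\ \mathrm{dist}(x,\partial\Lambda')+\mathrm{dist}(y,\partial\Lambda')\}.$$
Match the ends of the class $j$ paths to their starts at minimum total distance $d_0$. By Kantorovich–Rubinstein duality [18], this minimum equals the supremum of $\sum(\varphi(\text{end})-\varphi(\text{start}))$ over functions $\varphi$ that are 1-Lipschitz for $d_0$. Such a function is 1-Lipschitz in the usual sense and is constant on $\partial\Lambda'$. For it, the sum is at most
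$$\sum_{\text{tiles}}W(\Gamma_j,w_j)+\int_{\Lambda'}w_j(z)\cdot\nabla\varphi(z)\,dz,$$
where $w_j(z)$ is the target flow of the tile containing $z$.

The horizontal part of the integral vanishes, because the horizontal component of $w_j$ is constant along each row. For the vertical part, take two adjacent columns within a band. Their flows are opposite, so their joint contribution compares values of $\varphi$ at distance $r$ along the top and bottom of the band. It is at most $2Hr^2$, over an area $2gr^2$. The whole integral is therefore at most $HL^2/g\le L^2/J^2$.

Add the links of the matching, each at a cost of at most twice its length. A pair matched through the boundary gives two links that stop there. Class $j$ now consists of closed cycles and of chains with both endpoints on $\partial\Lambda'$.

Every cycle meets the boundary of a tile. Add a closed walk that goes once around every tile, at cost at most $4L^2/r\le4L^2/J^2$, and splice all the cycles into it. By (12), the walks of all classes have total cost at most
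$$(\gamma+C/\sqrt J)L^2,\tag{13}$$
and their total length is at most $CJL^2$.

Discard the chains that stay within distance $\sqrt{kL}$ of $\partial\Lambda'$. They serve $o(L^2)$ points. Every other chain has length at least $\sqrt{kL}$. Since $k=o(L)$, only $o(L^2/k)$ walks remain.

*Step 3: cutting the walks.* From now on, ignore Poisson points that are not customers. Let $n_j(\Delta)$ be the number of class $j$ customers in a box $\Delta$. Each box contains equally many bands of each index $\sigma$. The last term of (8), the bound (12), Lemma 4 and the coupling give
$$\sum_\Delta\big|n_j(\Delta)-\lambda^2/J\big|\le13L^2/K.\tag{14}$$

Put $s=\lceil k/(2J)\rceil$. Divide the customers along each walk into runs of $Ks$ consecutive customers, and discard the remainders. This loses $o(L^2)$ customers. In each run, skip a number of initial customers chosen independently and uniformly from $\{0,\ldots,s-1\}$. Then cut out $K-1$ consecutive *segments* of $s$ customers each. After shortcutting, the total cost of the segments is still at most (13).

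Let $S_j(\Delta)$ and $T_j(\Delta)$ count the class $j$ segments that start and end in $\Delta$, respectively. Take expectations over the offsets only. A customer starts a segment with probability at most $1/s$, so $\mathbb ES_j(\Delta)\le n_j(\Delta)/s$. The deficits in this inequality sum over $\Delta$ to at most $CL^2/(Ks)$, because at most $CL^2/K$ customers lie outside segments.

The runs contribute independently, each at most $K$, so $\mathrm{Var}\,S_j(\Delta)\le K\,\mathbb ES_j(\Delta)$. By Cauchy–Schwarz, the standard deviations sum to at most
$$C\sqrt K\,\frac{L^2}{\lambda\sqrt s}=o(L^2/s).$$
The same estimates hold for $T_j$. With (14), it follows that some choice of offsets satisfies
$$\sum_{j,\Delta}\Big(\Big|S_j(\Delta)-\frac{\lambda^2}{Js}\Big|+\Big|T_j(\Delta)-\frac{\lambda^2}{Js}\Big|\Big)\le\frac{CJL^2}{Ks}.\tag{15}$$

*Step 4: forming full routes.* In each box and for each $j\ge1$, join as many ends of class $j$ segments as possible to distinct starts of class $j-1$ segments. A complete sequence with classes $J-1,\ldots,0$ is a *half-route*. An incomplete sequence has at most $Js$ customers and contains an end or a start that could not be matched. By (15), the incomplete sequences hold at most $CJ^2L^2/K=CL^2/J$ customers.

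Pair the half-routes that end in the same box. At most one per box remains unpaired, which loses $o(L^2)$ customers. For each pair, a vehicle leaves the depot, follows one half-route, follows the other backwards, and returns. It makes $k'=2Js$ stops.

Apply Lemma 1 with $k'$ in place of $k$. Every edge $v$ of a class $j$ segment, taken in the direction of that segment, has a tilt $a\in[j/J,(j+1)/J]$. By (4), its excess is at most
$$c_{j/J}(v)+\frac{\max(-v_1,0)}J+\epsilon\|v\|\le\Big(1+\frac2J\Big)c_{j/J}(v).$$
Here we used $\max(-v_1,0)\le c_{j/J}(v)$ and $\|v\|\le Jc_{j/J}(v)$.

Each route also has $2J-1$ edges between segments, each of excess at most $3\lambda$. There are at most $2L^2/k$ routes, so these edges contribute $o(L^2)$. By (13), the total excess is at most $(\gamma+C/\sqrt J)L^2$.

Now remove $k'-k<2J$ customers from each route. This does not lengthen the route. It changes the mean distance of the stops from the depot by at most $2J/k$ times the length between the first and last stops. These lengths total at most $CJL^2$. The left side of (2) is the route length minus twice that mean distance, so the total excess grows by $o(L^2)$. Every route now has exactly $k$ customers.

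*Step 5: the remaining customers.* At most $CL^2/J$ customers of $\Lambda$ are unserved. They have a tour of length at most $CL^2/\sqrt J$.

Return to the original units. By Theorem 1 and Lemma 2, the customers outside $\bigcup\Lambda_i$ almost surely have a tour of length at most $(\epsilon+o(1))\sqrt n$. Joining these finitely many tours and the depot costs $O(1)$. Serving all remaining customers by Theorem 2 gives
$$\limsup_{n\to\infty}\frac{Loc_k}{\sqrt n}\le\Big(\gamma+\frac C{\sqrt J}\Big)\sum_i\sqrt{f_i}\,|\Lambda_i|+\epsilon .$$
Let $J\to\infty$. ∎

## 4 Computation of bounds

### 4.1 An upper bound from strips

Cut the plane into horizontal strips of width $h$, with a uniform vertical offset, and join the Poisson points of each strip from left to right. As in [2, 19], a typical edge is $(Z/h,\ h(U-U'))$. Here $Z$ is standard exponential, $U$ and $U'$ are uniform on $[0,1]$, and the three are independent. Put
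$$G(q)=\mathbb E\sqrt{Z^2+q^2(U-U')^2}.$$

With mark $a$, these paths have expected cost $(G(h^2)-a)/h$ per unit area. Their restriction to $Q_R$ is a cover, so
$$b(u,R)\le\frac{G(h^2)-a}h-u(a)$$
for every $a$ and $h$. We let the width depend on $a$ and integrate. The price drops out, leaving
$$\gamma\le\int_0^1\frac{G(h(a)^2)-a}{h(a)}\,da.\tag{16}$$

Table 1 evaluates (16) for a step function $h(a)$. The entries are rounded up, and the values of $G$ come from the series in the Appendix. The last column sums to $0.5624$, so $\gamma<0.563$.

*Table 1: Strip widths and their contributions to (16)*

| Marks $a$ | $h^2$ | $G(h^2)$ | Contribution |
|---|---|---|---|
| $[0,0.2]$ | 3 | 1.5956 | 0.1727 |
| $[0.2,0.5]$ | 2 | 1.3421 | 0.2105 |
| $[0.5,0.7]$ | 1.5 | 1.2274 | 0.1025 |
| $[0.7,0.85]$ | 1 | 1.1253 | 0.05255 |
| $[0.85,0.95]$ | 0.5 | 1.0430 | 0.02025 |
| $[0.95,1]$ | 0.25 | 1.0140 | 0.0039 |

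### 4.2 A lower bound from nearest neighbors

Let $d_1\le d_2$ be the distances from a typical Poisson point to its two nearest neighbors. The average of their tail probabilities is $S(t)=e^{-\pi t^2}(1+\pi t^2/2)$. Put
$$I=\int_0^\infty S(t)^2\,dt=\frac{83}{128\sqrt2},\qquad u(a)=\frac I2-\int_0^\infty\big(S(t)-1+a\big)_+\,dt .$$
Then $u$ is a price. Since $c_a(v)\ge(1-a)\|v\|$, we have for every $a$
$$c_a(v)-u(a)\ge\int_0^{\|v\|}S(t)\,dt-\frac I2 .$$

Shortcut a cover so that the interior vertices of each path are exactly its assigned points. Charge each point half the cost of its two edges. Their lengths, in increasing order, are at least $\min(d_1,d)$ and $\min(d_2,d)$, where $d$ is the distance from the point to the boundary. Taking expectations and letting $R\to\infty$ gives
$$\gamma\ge I-\frac I2=\frac{83}{256\sqrt2}>0.229 .$$

### 4.3 Consequences

**Corollary 1.** Rhee's constants for the unit disc satisfy $\xi_k\to\gamma\sqrt\pi$ as $k\to\infty$.

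**Proof.** Let $k_n$ run through all positive integers so slowly that (1) holds and $Loc_{k_n}/\sqrt n-\xi_{k_n}\to0$ in probability. Apply Theorems 3 and 4, with $\int\sqrt f=\sqrt\pi$. ∎

The *depth* of a route is the largest minus the smallest distance of its customers from the depot.

**Corollary 2.** Assume (1) and $\int\sqrt f>0$. Choose an optimal solution with the fewest routes. Almost surely, for all large $n$, its mean route depth is at least
$$0.015\,\frac k{\sqrt n}\int\sqrt f .$$

**Proof.** Two routes with at most $k$ customers in total can be merged at no extra cost, so the number of routes is $m\le2n/k+1$. Delete the two depot edges of each route. The remaining paths have total length at most $Loc_k+2\sum\text{depth}$.

Add a tour through their $2m$ endpoints, and a second copy of every other edge of that tour. The resulting graph is connected and Eulerian. Hence
$$TSP(X_1,\ldots,X_n)\le Loc_k+2\sum\text{depth}+O(\sqrt m).$$
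Now use Theorems 1 and 4, together with $\beta_2-\gamma>0.062$. ∎

A compact zone of $k$ uniform customers has diameter of order $\sqrt{k/n}$, which is much smaller. The elongation toward the depot in Daganzo's construction is thus also a property of optimal routes.

## 5 Conclusion and future work

Theorems 3 and 4 and the bounds of Section 4 establish the following result.

**Theorem 5.** Let $X_1,X_2,\ldots$ be independent with a common compactly supported law on $\mathbb R^2$, whose absolutely continuous part has density $f$. If $k_n\to\infty$ and $k_n=o(\sqrt n)$, then with probability one
$$\lim_{n\to\infty}\frac1{\sqrt n}\Big(VRP_{k_n}(X_1,\ldots,X_n)-\frac2{k_n}\sum_{i=1}^n\|X_i\|\Big)=\gamma\int\sqrt f .$$
The constant $\gamma$ is given by (3) and satisfies $0.229<\gamma<0.563$.

Neither condition on $k_n$ can simply be dropped. The local cost is zero when $k=1$. When $k/\sqrt n\to\infty$, the radial term is negligible and the limit is $\beta_2\int\sqrt f$.

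The value of $\gamma$ remains unknown, and our proof gives no rate of convergence. The permutation method of [19] keeps the horizontal displacement of a strip path fixed, so it can be applied at each width in (16) to lower the upper bound. On the other side, every price and cell size in (3) gives a lower bound that is open to computer-aided evaluation.

The construction in Section 4.1 uses one mark in each part of the plane, whereas (3) allows paths with different marks to share an area. It would be interesting to know how much this sharing saves.

## 6 Appendix

This appendix gives the series used in Table 1. In terms of the Struve function $\mathbf H_1$ and the Bessel function $Y_1$, the integral representation in [13] reads
$$\mathbb E\sqrt{Z^2+w^2}=\frac{\pi w}2\big(\mathbf H_1(w)-Y_1(w)\big),\qquad w>0 .$$
The variable $V=|U-U'|$ has density $2(1-v)$ on $[0,1]$, so
$$v_m:=\mathbb EV^m=\frac2{(m+1)(m+2)},\qquad\mathbb E\Big[V^m\log\frac1V\Big]=v_m\Big(\frac1{m+1}+\frac1{m+2}\Big).$$
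Substitute $w=qV$ in the series for $\mathbf H_1$ and $Y_1$, and integrate term by term. This gives
$$G(q)=1+\sum_{m\ge1}(-1)^{m-1}\left[\frac{2(q/2)^{2m}\,v_{2m}\,A_m(q)}{(m-1)!\,m!}+\frac{q^{2m+1}\,v_{2m+1}}{(2m-1)!!\,(2m+1)!!}\right],$$
where
$$A_m(q)=\log\frac2q-\gamma_E+\frac{H_{m-1}+H_m}2+\frac1{2m+1}+\frac1{2m+2}.$$
Here $\gamma_E$ is Euler's constant and $H_m$ is the $m$th harmonic number, with $H_0=0$.

For the six values of $q$ in Table 1, the terms with $m>7$ contribute less than $10^{-6}$. To five decimals, the values at $q=3,\ 2,\ 1.5,\ 1,\ 0.5,\ 0.25$ are
$$1.59550,\quad1.34199,\quad1.22729,\quad1.12520,\quad1.04293,\quad1.01394 .$$
The first of these recovers the classical strip constant $G(3)/\sqrt3\approx0.92116$.
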